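# The exact penalty threshold for least absolute deviation model selection with a large true model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shende and Kashid (2019) proved consistency of their least absolute deviation (LAD) criterion $CR_p$ for a fixed number of predictors. We study its minimizer over all subsets when both the true and the full model may have dimension proportional to the sample size $n$, with limiting ratios below one. The predictors are normal with arbitrary nonsingular covariance, or i.i.d. sub-Gaussian up to scale. The errors are i.i.d., independent of the predictors, and have a density that is positive at the median and has an integrable derivative. They need no moments. Under a signal condition, a diverging penalty is consistent if it exceeds $\lambda_*\log N$ per parameter by a fixed factor. Here $N$ is the number of irrelevant predictors and $\lambda_*$ is explicit. This constant cannot be lowered when $N\to\infty$ and the partial correlations are weak. For independent predictors with equal effects, and proportionally many relevant and irrelevant ones, the criterion needs coefficients of exact order $\log n/\sqrt n$. A recalibrated kick-off algorithm needs only order $\sqrt{\log n/n}$.

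Keywords: linear regression, model selection, consistency, robustness, proportional asymptotics

## 1. Introduction

Consider the linear model
$$y=X\beta+\varepsilon, \tag{1.1}$$
where the $n\times k$ matrix $X$ holds an intercept and $k-1$ predictors. The relevant predictors form a set $S$ of size $s$, and the remaining $N=k-1-s$ have zero coefficients. When the error density $f$ has heavy tails, it is natural to estimate $S$ by penalizing the LAD fit. Shende and Kashid (2019) do so with a criterion $CR_p$ scaled by $\tau=1/\{2f(0)\}$. Their Theorem 1 gives consistency for fixed $k$, provided that the penalty diverges, is $o(n)$, and every wrong model loses an amount of fit of order $n$. Related fixed-dimensional results are due to Machado (1993) and Wu and Zen (1999).

Quantile regression criteria with many candidates have been studied by Lee *et al.* (2014), Zheng *et al.* (2015), Honda and Wu (2023) and Yang *et al.* (2026). These works allow $k>n$, but need a sparse truth, with $s/n\to0$. For least squares, penalties of the form $2\log k$ go back to Foster and George (1994) and Chen and Chen (2008), and Bai *et al.* (2018, 2023) treat information criteria and kick-off rules with $k$ proportional to $n$.

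When $s$ is proportional to $n$, even the LAD estimator of the true model is inconsistent in Euclidean norm. The usual expansion around $\beta$ (Pollard, 1991) is then unavailable. The error of M-estimators in this regime was characterized by El Karoui *et al.* (2013), Donoho and Montanari (2016) and Thrampoulidis *et al.* (2018). Sur *et al.* (2019) obtained a rescaled chi-square limit for a single likelihood ratio test, with smooth losses and normal predictors. Selection requires more: a nonsmooth loss of order $n$ must be compared across exponentially many models, with error $o(\log n)$ for the nearest ones.

We prove an expansion with this accuracy. Let $s/n\to\rho$ and $k/n\to\gamma<1$, and let the scale used in $CR_p$ converge to $\tau_*$. Under the random design and smooth density assumptions (A1)–(A3) below, Theorem 1 locates the critical penalty per parameter at
$$\lambda_*\log N,\qquad \lambda_*=\frac{2(1-\gamma+\rho)\,\tau(\rho)}{\tau_*}. \tag{1.2}$$
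The function $\tau(\cdot)$ depends only on $f$, and $\tau(0)=\tau$. A diverging penalty above this threshold by a fixed factor is consistent under a signal condition. Below the threshold, the probability of correct selection tends to zero if $N\to\infty$ and partial correlations are weak. For independent predictors and penalties of order at least $\log s$, the signal condition is necessary up to a constant. To our knowledge, no earlier consistency theorem for an all-subsets LAD or quantile criterion covers $\rho>0$.

Section 2 contains the expansion, the main theorem and an estimator of the scale. Section 3 examines the penalties used by Shende and Kashid (2019). Section 4 treats the kick-off algorithm, and Section 5 discusses what remains open.

## 2. Proposed calibration

Let $F=\{1,\dots,k-1\}$. For $A\subseteq F$, let $L(A)$ be the minimal sum of absolute residuals using the intercept and the predictors in $A$. With $p=|A|+1$, the criterion is
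$$CR_p(A)=\frac{2w_A}{\hat\tau}\{L(A)-L(F)\}+C_n(p),\qquad w_A=\frac{n-k+p}{n}. \tag{2.1}$$
We take $C_n(p)=\lambda_np$ with nonrandom $\lambda_n\ge0$; other convex penalties are covered in Section 3. Let $\hat S$ be any minimizer over all $2^{k-1}$ subsets. The following assumptions hold throughout.

**(A1)** $X=(\mathbf 1,W\Sigma^{1/2})$, where $\Sigma$ is positive definite and $W$ has i.i.d. entries from a fixed sub-Gaussian law with mean 0 and variance 1. Either this law is normal or $\Sigma$ is diagonal.

**(A2)** The errors are i.i.d., independent of $W$, and have median zero. Their fixed density $f$ is absolutely continuous, with $\int|f'|<\infty$ and $f(0)>0$.

**(A3)** $s/n\to\rho$, $k/n\to\gamma<1$, and $\hat\tau\to\tau_*\in(0,\infty)$ in probability.

Both $\beta$ and $\Sigma$ may depend on $n$, and $\hat\tau$ may be a constant. Assumption (A2) includes the normal, Laplace, Student, Cauchy, slash and contaminated normal laws.

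We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive constants that may change. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$, uniformly over the dimensions allowed.

### 2.1. The effective scale

Let $G\sim N(0,1)$ be independent of $\varepsilon_1$, and let $\operatorname{clip}(x)=\max\{-1,\min(x,1)\}$. For $0<r<1$ put $U=\operatorname{clip}\{(\varepsilon_1-\mu+\alpha G)/\sigma\}$, where $\mu\in\mathbb R$ and $\alpha,\sigma>0$ solve
$$EU=0,\qquad \Pr(|U|<1)=r,\qquad \sigma^2EU^2=r\alpha^2. \tag{2.2}$$
This is the system of El Karoui *et al.* (2013) with an intercept added. Bellec and Koriyama (2023) prove solvability without the intercept. For $r=0$ put $\mu=\alpha=\sigma=0$ and $U=\operatorname{sign}(\varepsilon_1)$. Define
$$q(r)=EU^2,\qquad \kappa(r)=-\int E(U\mid\varepsilon_1=x)f'(x)\,dx,\qquad \tau(r)=\frac{q(r)}{\kappa(r)}. \tag{2.3}$$
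Integration by parts gives $\kappa(0)=2f(0)$, $\kappa(r)=r/\sigma$ for $r>0$, and $E(GU)=\sqrt{rq(r)}$.

**Lemma 1.** *System (2.2) has a solution for every $0<r<1$.*

**Proof:** For $t\ge0$, let $F_t$ be the distribution function of $G+t\varepsilon_1$. For $0<\pi<1-r$, put $a=F_t^{-1}(\pi)$, $b=F_t^{-1}(\pi+r)$ and
$$U=\frac1{b-a}\int_a^b\operatorname{sign}(G+t\varepsilon_1-x)\,dx.$$
Then $EU$ is the average of $1-2F_t$ over $[a,b]$. It is continuous in $(t,\pi)$ and decreases strictly from $1$ to $-1$ as $\pi$ increases. Its zero $\pi(t)$ is therefore continuous.

At this zero let $g(t)=(b-a)^2EU^2/4$. At $t=0$ we have $a=-b$, so
$$g(0)=E\min(G^2,b^2)<E\{|G|\min(|G|,b)\}=r.$$
Also $g(t)\to\infty$, because $EU^2\ge1-r$ and $b-a\ge rt/\|f\|_\infty$. Choose $t>0$ with $g(t)=r$, and take $\alpha=1/t$, $\mu=\alpha(a+b)/2$ and $\sigma=\alpha(b-a)/2$. □

### 2.2. Expansion of the lack of fit

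Fix $r\in[0,\gamma]$ and write $q=q(r)$, $\kappa=\kappa(r)$. Let $V$ be $n\times m$ and $Z$ be $n\times d$, with $V,Z,\varepsilon$ independent. Each matrix has i.i.d. entries from a fixed sub-Gaussian law with mean 0 and variance 1. By linear programming duality,
$$\Phi(Y):=\min_{b_0,b}\|Y-b_0\mathbf 1-Vb\|_1=\max_{u\in\mathcal K}u'Y,\qquad \mathcal K=\{u\in[-1,1]^n:\mathbf 1'u=0,\ V'u=0\}.$$
Let $\psi(Y)$ be a maximizer chosen measurably from $(V,Y)$. Put
$$\psi=\psi(\varepsilon),\qquad H(h)=\Phi(\varepsilon+Zh)-\Phi(\varepsilon).$$
The function $H$ is convex and $H(0)=0$.

**Lemma 2.** *There are $c_0,C_0>0$ such that, for $m\le(1+\gamma)n/2$, w.o.p.*
$$\|\varepsilon-b_0\mathbf 1-Vb\|_1\ge\|\varepsilon\|_1+c_0n(|b_0|+\|b\|)-C_0n\quad\text{for all }b_0,b.$$

**Proof:** We use Theorem 1 of Tikhomirov (2016). Suppose an $n_1\times m_1$ matrix has i.i.d. entries from a fixed nondegenerate law, and $n_1/m_1$ is bounded below by a constant above one. Then, for large $n_1$, its sum with any nonrandom matrix has smallest singular value above $c\sqrt{n_1}$ with probability at least $1-e^{-cn_1}$. The constant does not depend on the nonrandom matrix.

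Apply this to a set $I$ of $n_1$ rows of $V$, augmented by an independent column shifted by $t\mathbf 1$. Test the vector with coefficients $b$ and $b_0/t$, and let $t\to\infty$. By Fatou's lemma, with the same probability every $v=b_0\mathbf 1+Vb$ satisfies $\|v_I\|\ge c\sqrt{n_1}\|b\|$.

For $n_1=\lceil(1-\nu)n\rceil$ and small $\nu$, this holds w.o.p. for all $I$. Taking the $n_1$ smallest $|v_i|$ shows that the others are at least $c\|b\|$. Hence $\|v\|_1\ge cn\|b\|$. Since $\|V\|\le C\sqrt n$ w.o.p., also $\|v\|_1\ge n|b_0|-Cn\|b\|$, and so $\|v\|_1\ge cn(|b_0|+\|b\|)$.

Finally, with $O=\{i:|\varepsilon_i|>T\}$,
$$\|\varepsilon-v\|_1-\|\varepsilon\|_1\ge\|v\|_1-2|O|^{1/2}\|v\|-2Tn.$$
For a large constant $T$, the term $2|O|^{1/2}\|v\|$ is w.o.p. at most $\|v\|_1/2$ for all such $v$. □

The next lemma describes all nearly optimal dual vectors. Its proof combines Gaussian comparison, as in Thrampoulidis *et al.* (2018), with universality arguments of the kind used by Oymak and Tropp (2018) and Han and Shen (2023). The separation of large coordinates in Step 1 is an idea of Oymak and Tropp.

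**Lemma 3.** *Let $\phi$ be bounded and measurable, acting coordinatewise, and let $0<\nu<q$. There is $\delta_0>0$ such that, for $|m/n-r|\le\delta_0$, w.o.p. every $u$ in*
$$\mathcal N=\{u\in\mathcal K:u'\varepsilon\ge\Phi(\varepsilon)-\delta_0n\}$$
*satisfies*
$$\big|\|u\|^2-nq\big|<\nu n,\qquad \big|u'\phi(\varepsilon)-nE\{U\phi(\varepsilon_1)\}\big|<\nu n. \tag{2.4}$$

**Proof:** Let $Q=[-1,1]^n$, and let $T$ be the nonempty compact set of $u\in Q$ violating (2.4). Put $R=\max(C_0/c_0,2\alpha,|\mu|)$ and
$$\mathcal B=\{b:\|b\|\le R,\ \|b\|_\infty\le M/\sqrt n\},\qquad a(u)=u'\varepsilon-\|\varepsilon\|_1-R|\mathbf 1'u|,$$
$$\Psi_D=\max_{u\in D}\min_{b\in\mathcal B}\{a(u)+u'Vb\},\qquad D\in\{Q,T\}.$$
Given a tolerance $\zeta>0$, we take $M$ large and then $\delta_0$ small.

*Step 1: large coordinates.* By Lemma 2, w.o.p. a minimizer of $\|\varepsilon-b_0\mathbf 1+Vb\|_1$ has $|b_0|+\|b\|\le R$. The set of $j$ with $|b_j|>M/\sqrt n$ then has at most $R^2n/M^2$ elements.

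For each nonrandom $I$ of at most this size, let $u^I$ attain the maximum defining $\Psi_Q$ when $b$ is required to vanish on $I$. This maximum is at least $\Psi_Q$, and $u^I$ can be chosen independent of the columns $V_I$. Testing the optimal residual against the appropriate $u^I$ gives
$$\Phi(\varepsilon)-\|\varepsilon\|_1\ge\Psi_Q-R\max_I\|V_I'u^I\|.$$
Sub-Gaussianity gives $\Pr(R\|V_I'u^I\|>\zeta n)\le2^{|I|}e^{-c\zeta^2n/R^2}$. For large $M$, a union bound shows that w.o.p.
$$\Phi(\varepsilon)-\|\varepsilon\|_1\ge\Psi_Q-\zeta n. \tag{2.5}$$

*Step 2: passage to normal entries.* Condition on $\varepsilon$. The function $\Psi_D$ is $M/\sqrt n$-Lipschitz in each entry of $V$. By the sub-Gaussian form of Azuma's inequality, it is w.o.p. within $\zeta n/2$ of its mean.

This mean changes by $o(n)$, uniformly in $\varepsilon$, when the entries are replaced by normal ones. To see this, partition $D$ into at most $(C/\xi)^n$ cells of sup-norm diameter $\xi$. Represent each cell by one of its points and by the supremum of $a$ on the cell. Replace $\mathcal B$ by a Euclidean $\xi$-net. The resulting error is at most $C\xi\sqrt n\|V\|$, which has mean $O(\xi n)$.

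Next replace the maximum and minimum by log-sum-exp functions at inverse temperature $n^{1/6}$, at a cost $O_\xi(n^{5/6})$. The third derivative in any entry is now $O(n^{1/3}M^3n^{-3/2})$. Since two moments match, replacing the entries one at a time costs $O(M^3n^{5/6})$ by Taylor's formula. Let $n\to\infty$ and then $\xi\to0$.

*Step 3: Gaussian comparison.* Let $V$ be normal, and let $g\in\mathbb R^n$, $\tilde g\in\mathbb R^m$, $g_0\in\mathbb R$ be independent and standard normal. Gordon's (1988) inequality compares
$$a(u)+u'Vb+g_0\|u\|\|b\|\quad\text{with}\quad \Xi(u,b)=a(u)+\|b\|g'u+\|u\|\tilde g'b.$$
Over compact sets, $\min_b\max_u$ of the first is stochastically at least that of the second. For $\max_u\min_b$ the order is reversed. The term in $g_0$ affects expectations by $O(\sqrt n)$, and for $D=Q$ the minimax theorem allows the two extrema to be exchanged. It thus suffices to bound $\Xi_Q=\min_{\mathcal B}\max_Q\Xi$ from below and $\Xi_T=\max_T\min_{\mathcal B}\Xi$ from above.

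Put $w=\varepsilon-\mu\mathbf 1+\alpha g$, and let $u_i^*$ be $U$ evaluated at $(\varepsilon_i,g_i)$. We have $|\varepsilon_iu_i^*-|\varepsilon_i||\le C(1+|g_i|)$, so $J_0=E(\varepsilon_1U-|\varepsilon_1|)$ is finite. All averages used below are of i.i.d. sub-exponential variables, and are w.o.p. close to their means. Since $EU=0$ and $E(GU)=\sqrt{rq}$, the choice $u=u^*$ gives $\Xi_Q\ge n(J_0-\zeta)$ w.o.p.

For $\Xi_T$, take $b=0$ if $r=0$, and otherwise take
$$b_j=-\alpha(rn)^{-1/2}\tilde g_j\,1\{\alpha|\tilde g_j|\le M\sqrt r\}.$$
Then w.o.p. $b\in\mathcal B$, $\|b\|$ is close to $\alpha$, and $\tilde g'b/\sqrt n$ is close to $-\alpha\sqrt r=-\sigma\sqrt q$. Therefore
$$\Xi_T\le\max_TJ+\zeta n/2,\qquad J(u)=w'u-\sigma\|u^*\|\|u\|-\|\varepsilon\|_1.$$
By (2.2), $J(u^*)\le n(J_0+\zeta/2)$ w.o.p. Moreover, for $u\in Q$,
$$J(u^*)-J(u)=\sum_i(|w_i|-\sigma)_+|u_i^*-u_i|+\sigma(\|u^*\|\|u\|-u'u^*).$$

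Suppose this difference is at most $\Delta_0n$. If $r=0$, then for every $\xi>0$,
$$\|u-u^*\|^2\le2\Delta_0n/\xi+4\#\{i:|\varepsilon_i|\le\xi\}.$$
If $r>0$, write $u=\vartheta u^*+u^\perp$ with $u^\perp\perp u^*$. The second term of the difference gives $\|u^\perp\|\le C\sqrt{\Delta_0n}$. The first, restricted to the positive fraction of indices with $|w_i|>\sigma+1$, then gives $|1-\vartheta|\le C(\Delta_0+\sqrt{\Delta_0})$.

In both cases $\|u-u^*\|/\sqrt n$ is small when $\Delta_0$ is small. Since $u^*$ satisfies (2.4) with $\nu/2$ w.o.p., such a $u$ is not in $T$. Thus $\Xi_T\le n(J_0-\Delta_0+\zeta)$ w.o.p., for some $\Delta_0>0$ independent of $\zeta$ and $M$.

*Step 4: conclusion.* Both $-\Xi_Q$ and $\Xi_T$ are always at most $C(n+\sqrt n\|g\|+\sqrt n\|\tilde g\|)$. By the Cauchy–Schwarz and Markov inequalities, their expectations given $\varepsilon$ obey the bounds of Step 3 w.o.p., with $2\zeta$ in place of $\zeta$. Step 2 and (2.5) now give, w.o.p.,
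$$\Phi(\varepsilon)-\|\varepsilon\|_1\ge n(J_0-4\zeta),\qquad \Psi_T\le n(J_0-\Delta_0+3\zeta).$$
Every $u\in\mathcal K\cap T$ has $u'\varepsilon-\|\varepsilon\|_1\le\Psi_T$. Take $\zeta=\Delta_0/14$ and $\delta_0<\Delta_0/2$. □

Lemma 3 applies to every solution of (2.2), and $\psi\in\mathcal N$. As $\phi$ is arbitrary, the quantities in (2.3) do not depend on the solution chosen.

We now pass from this statement at scale $n$ to an expansion at every scale between $1$ and a small multiple of $n$.

**Proposition 1.** *For every $\eta>0$ there is $\delta>0$ with the following property for large $n$. If $|m/n-r|\le\delta$ and $1\le d\le x\le\delta n$, then with probability at least $1-e^{-x}$ we have $|\|\psi\|^2-nq|\le\eta n$ and*
$$\sup_{n\|h\|^2\le x}\Big|H(h)-\psi'Zh-\frac{n\kappa}2\|h\|^2\Big|\le\eta x. \tag{2.6}$$

**Proof:** Fix $h$ with $t=\|h\|>0$ and $nt^2\le9x$. The vector $z=Zh/t$ has i.i.d. coordinates with mean 0 and variance 1, which are sub-Gaussian uniformly in $h$. We first show that, for any $\zeta,M>0$ and small enough $\delta$,
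$$\Pr\big(|H(h)-t\psi'z-n\kappa t^2/2|>3\zeta x\big)\le Ce^{-Mx}, \tag{2.7}$$
with $C$ absolute. The argument estimates one exponential moment twice, conditionally on $\varepsilon$ and conditionally on a perturbation of $\varepsilon$.

Let $\theta=\pm(M+18)/\zeta$. Below we choose $M_1\ge M$ large, then $\nu$ small, then $\delta$ small. Since $f'=0$ almost everywhere on $\{f=0\}$, there is a bounded Lipschitz $\phi$ with $\|f'+\phi f\|_1\le\nu$. It satisfies $|E\{U\phi(\varepsilon_1)\}-\kappa|\le\nu$.

Let $\mathcal G$ be the event of Lemma 3, which depends only on $(V,\varepsilon)$. Let $\mathcal G_1=\mathcal G\cap\{\|z\|\le2\sqrt n\}$. If $4t\le\delta_0$, then on $\mathcal G_1$ we have $\psi(\varepsilon+vz)\in\mathcal N$ for all $0\le v\le t$. Write $E_z$ and $\Pr_z$ for conditioning on $(V,\varepsilon)$.

*Step 1: concentration of the remainder.* Define the convex function
$$B(z)=\max_{u\in\mathcal N}u'(\varepsilon+tz)-\Phi(\varepsilon)-t\psi'z,\qquad \bar B=E_zB.$$
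On $\mathcal G_1$ it equals $H(h)-t\psi'z$. The set $\mathcal N$ is convex, so on $\mathcal G$ the parallelogram law and (2.4) give $\|u-\psi\|^2\le8\nu n$ for $u\in\mathcal N$. Thus $B$ is $\sqrt{72\nu x}$-Lipschitz. It is also $2t$-Lipschitz in each coordinate.

Talagrand's (1996) inequality states that a convex $l$-Lipschitz function of independent variables in $[-T,T]$ deviates from its mean by more than $a$ with probability at most $C\exp\{-ca^2/(Tl)^2\}$. Put $z_i^*=z_i1\{|z_i|>T\}$ and $\tilde B=E_z(B\mid z^*)$. Applying the inequality given $z^*$ yields
$$\Pr\nolimits_z(|B-\tilde B|>\zeta x/2)\le C\exp\{-c\zeta^2x/(T^2\nu)\}.$$

Changing $z_i^*$ from $0$ to $a$ changes $\tilde B$ by at most $4t|a|$. Its martingale differences are therefore bounded by $4t(|z_i^*|+E|z_i^*|)$. It follows that
$$E_ze^{\vartheta(\tilde B-\bar B)}\le\exp(\vartheta^2nt^2c_T)\quad\text{for }|\vartheta|t\le1,$$
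where $c_T\to0$ as $T\to\infty$. Choose $|\vartheta|=2(M_1+1)/\zeta$, then $T$ large, then $\nu$ and $\delta$ small. On $\mathcal G$ we obtain
$$\Pr\nolimits_z(\mathcal E)\le Ce^{-M_1x},\qquad \mathcal E=\{|B-\bar B|>\zeta x\}\cup\{\|z\|>2\sqrt n\}. \tag{2.8}$$

*Step 2: an upper bound.* Fix $0<v\le t$, and put $Y=\varepsilon+vz$, $u=\psi(Y)$ and $D_i=z_i-v\phi(Y_i)$. The norm $\|f(\cdot-a)-f+af'\|_1$ is at most $2|a|\|f'\|_1$, and is $o(|a|)$ as $a\to0$. Consequently, uniformly in the direction of $h$,
$$E|E(D_1\mid Y_1)|=\int\big|E[\{z_1-v\phi(a)\}f(a-vz_1)]\big|\,da\le\nu v+o(v).$$
This is a first-order version of Tweedie's formula (Efron, 2011). Similarly, $E(z_1^2-1)=0$ and $\|f(\cdot-a)-f\|_1\le|a|\|f'\|_1$ give $E|E(D_1^2-1\mid Y_1)|=O(v)$.

Given $(V,Y)$, the vector $u$ is fixed and the $D_i$ are independent. For $|a|\le1$,
$$e^{aD-a^2/2}=1+aD+\tfrac12a^2(D^2-1)+O(|a|^3e^{2|D|}).$$
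Hence, for small $\delta$,
$$E\exp\sum_i\Big(\theta tu_iD_i-\frac{\theta^2t^2u_i^2}2\Big)\le\Big[E\sup_{|a|\le|\theta|t}E\big(e^{aD_1-a^2/2}\mid Y_1\big)\Big]^n\le e^{2|\theta|\nu nt^2}.$$
On $\mathcal G_1$ we have $\|u\|^2\le n(q+\nu)$. Since $\phi$ is Lipschitz, we also have $|u'\phi(Y)-n\kappa|\le3\nu n$ for small $\delta$. If $(\theta^2/2+5|\theta|)\nu\le1$, it follows that
$$E\big[e^{\theta t(u'z-n\kappa v)};\mathcal G_1\big]\le\exp\{(\theta^2q/2+1)nt^2\}.$$
Now $H(h)=\int_0^tz'\psi(\varepsilon+vz)\,dv$. Jensen's inequality for the uniform law on $[0,t]$ gives
$$E\big[e^{\theta\{H(h)-n\kappa t^2/2\}};\mathcal G_1\big]\le\exp\{(\theta^2q/2+1)nt^2\}. \tag{2.9}$$

*Step 3: a lower bound.* On $\mathcal G$, for small $\nu$ and $\delta$,
$$\log E_ze^{\theta t\psi'z}=\tfrac12\theta^2t^2\|\psi\|^2+O(n|\theta t|^3)\ge(\theta^2q/2-1)nt^2.$$
Tilt the law of $z$ by a density proportional to $e^{\theta t\psi'z}$. This density has second moment at most $e^{C\theta^2x}$. By (2.8) and the Cauchy–Schwarz inequality, $\mathcal E$ has tilted probability at most $1/2$ if $M_1$ is large. Thus, on $\mathcal G$,
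$$E_z\big[e^{\theta H(h)};\mathcal G_1\big]\ge\tfrac12\exp\{\theta\bar B-|\theta|\zeta x+(\theta^2q/2-1)nt^2\}.$$
On comparison with (2.9), the terms in $\theta^2$ cancel:
$$E\big[e^{\theta(\bar B-n\kappa t^2/2)};\mathcal G\big]\le2e^{(|\theta|\zeta+18)x}.$$
Markov's inequality for both signs of $\theta$ gives
$$\Pr(\mathcal G,\ |\bar B-n\kappa t^2/2|>2\zeta x)\le4e^{-Mx}.$$
Together with (2.8) and $\Pr(\mathcal G^c)\le e^{-cn}\le e^{-Mx}$, this proves (2.7).

*Step 4: uniformity.* Put $\varrho=\sqrt{x/n}$. For $\xi\le1/2$, take a $\xi\varrho$-net of the ball of radius $3\varrho$ with at most $(7/\xi)^d$ points. Since $d\le x$ and $M$ is arbitrary, the deviation in (2.7) is at most $3\zeta x$ on the whole net, and $\mathcal G$ holds, with probability at least $1-e^{-x}$.

The convex hull of the net contains the ball of radius $2\varrho$. There the nonnegative convex function $H(h)-\psi'Zh$ is at most $(9\kappa/2+3\zeta)x$. It is therefore $Cx/\varrho$-Lipschitz on the ball of radius $3\varrho/2$. The supremum in (2.6) is at most $(3\zeta+C\xi)x$, and we take $\zeta$ and $\xi$ small. □

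**Lemma 4.** *For $0<\eta\le1/10$ there are $c,\delta>0$ with the following property for large $n$. Let $|m/n-r|\le\delta$, $1\le d\le\delta v$, $v\le\delta n$ and $t\ge0$. Then, with probability at least $1-3e^{-v}$,*
$$\|Z'\psi\|^2\le2(1+\eta)nqv,\qquad \inf_{\|h\|\ge t}H(h)\ge cn\min(t,t^2)-(1+3\eta)\tau(r)v.$$

**Proof:** For a unit vector $h$ and small $\vartheta$, the conditional log moment generating function of $\psi'Zh$ is $\vartheta^2\|\psi\|^2/2+O(n|\vartheta|^3)$. Suppose $\|\psi\|^2/n$ is close to $q$, as Proposition 1 allows. Apply Chernoff's bound, with $\vartheta$ of order $\sqrt{v/n}$, on a $\xi$-net of the unit sphere. The first inequality then fails with probability at most
$$(3/\xi)^d\exp\{-(1-\xi)^3(1+\eta)v\}\le e^{-v}$$
when $\xi$ and then $\delta$ are small.

Let $M=\max(1,64q/\kappa^2)$. Take a small $\eta_1\le\kappa/8$, and let $\delta_1$ be its constant in Proposition 1. Assume $M\delta\le\delta_1$, and apply that proposition with
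$$x=n\varrho^2=\max\{Mv,\min(nt^2,\delta_1n)\}.$$
On $\|h\|=\varrho$ we have $|\psi'Zh|\le\kappa x/4$, so $H(h)\ge\kappa x/8$. By convexity, whenever $\|h\|\ge\max(\varrho,t)$,
$$H(h)\ge n\kappa\varrho\|h\|/8\ge cn\min(t,t^2).$$
For $t\le\|h\|\le\varrho$, completing the square gives
$$H(h)\ge\frac{\eta n\kappa t^2}2-\frac{1+\eta}{1-\eta}\,\tau(r)v-\eta_1(Mv+nt^2).$$
This suffices when $\eta_1$ is small. □

### 2.3. Consistency property

Call $S$ the *optimal* model, a model $A\supseteq S$ *correct*, and any other model *wrong*. Let $\beta_\circ$ be the vector of slopes, and define
$$t_A^2=\min\{(\beta_\circ-b)'\Sigma(\beta_\circ-b):b_j=0\text{ for }j\notin A\}.$$
For a wrong model, put
$$\Delta(A)=\frac{n\min(t_A,t_A^2)}{|S\setminus A|}.$$
Let $\Gamma$ be the partial correlation matrix of the irrelevant predictors given the relevant ones, so $\Gamma=I$ for diagonal $\Sigma$. Recall $\lambda_*$ from (1.2).

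**Condition 1.** *Every wrong model satisfies $\Delta(A)\ge K\{\lambda_n+\log(s+1)\}$.*

**Condition 2.** *$\lambda_n\to\infty$ and $\lambda_n\ge(1+\omega)\lambda_*\log\max(N,1)$.*

For fixed $k$, $\beta$ and $\Sigma$, both conditions hold eventually whenever $\lambda_n\to\infty$ and $\lambda_n=o(n)$. This is the range in Shende and Kashid (2019).

**Theorem 1. (Consistency and its limits)** *Assume (A1)–(A3) and fix $\omega\in(0,1)$. There are $K,K_0>0$, depending only on $\omega,\rho,\gamma,\tau_*$, $f$ and the law of the entries of $W$, such that the following hold.*

*(a) If Conditions 1 and 2 hold for large $n$, then $\Pr(\hat S=S)\to1$.*

*(b) If $N\to\infty$, $\|\Gamma\|=N^{o(1)}$ and $\lambda_n\le(1-\omega)\lambda_*\log N$, then $\Pr(\hat S=S)\to0$, whatever the nonzero coefficients.*

*(c) If $\lambda_n\to\infty$ and, for each large $n$, some $A\subsetneq S$ has $\Delta(A)\le K_0\lambda_n$, then $\Pr(\hat S=S)\to0$.*

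**Proof:** Take $r=\rho$ and $\ell=\lambda_n/\lambda_*$. For $A\ne S$, put $d_-=|S\setminus A|$, $d_+=|A\setminus S|$ and $d=d_-+d_+$. By (2.1), $CR_p(A)-CR_p(S)$ has the sign of
$$\mathcal D(A)=L(A)-L(S)+(d_+-d_-)\Lambda_A,\qquad \Lambda_A=\frac1{w_A}\Big\{\frac{\hat\tau\lambda_n}2+\frac{L(S)-L(F)}n\Big\}.$$
Lemma 2 applied to $W$, together with $L(S)\le\|\varepsilon\|_1$, shows that w.o.p.
$$L(A)-L(S)\ge c_0nt_A-C_0n\quad\text{for all }A. \tag{2.10}$$
In particular $0\le L(S)-L(F)\le C_0n$. Hence, uniformly in $A$,
$$\Lambda_A=\{1+o_p(1)\}\frac{1-\gamma+\rho}{w_A}\,\tau(\rho)\ell+O_p(1). \tag{2.11}$$
If $\ell\to\infty$, there are $c_1,C_1>0$ such that $c_1\ell\le\Lambda_A\le C_1\ell$ for all $A$, with probability tending to one.

Let $\mathcal V_A$ be the span of the columns of $\Sigma^{1/2}$ indexed by $A$. Let $O_1$ be an orthonormal basis of $\mathcal V_{A\cap S}$, and $O_2$ one of its orthogonal complement in $\mathcal V_{A\cup S}$. Use coordinate vectors if $\Sigma$ is diagonal. By (A1), $V=WO_1$ and $Z=WO_2$ are as in Section 2.2, with $m=s-d_-$.

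Every residual vector of model $A$ has the form $\varepsilon+Zh-b_0\mathbf 1-Vb$ with $\|h\|\ge t_A$. Also $L(S)\le\Phi(\varepsilon)$. Therefore
$$L(A)-L(S)\ge\inf_{\|h\|\ge t_A}H(h). \tag{2.12}$$

*(a)* Choose $\eta\le1/10$ with $(1+3\eta)/(1+\omega/2)<1-\eta$, and take $\delta\le1/2$ from Lemma 4. Call $A\ne S$ *near* if $d\le\delta_1n$. Choose $\delta_1\le\delta^2$ so small that there are at most $e^{\delta n/2}$ near models. By (2.11), we may also arrange that all of them have $\Lambda_A\ge(1-\eta)\tau(\rho)\ell$ with probability tending to one.

For a near model, apply Lemma 4 with $t=t_A$ and
$$v_A=\min\Big\{\delta n,\ d_-\big(\ell+\log(s+1)\big)+\frac{d_+\ell}{1+\omega/2}\Big\}.$$
For large $n$ we have $d\le\delta v_A$ and $|m/n-\rho|\le\delta$, as required. Since $N\le e^{\ell/(1+\omega)}$,
$$\sum_{A\text{ near}}e^{-v_A}\le e^{-\delta n/2}+\exp\big\{e^{-\ell}+Ne^{-\ell/(1+\omega/2)}\big\}-1\to0.$$
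By (2.12), with probability tending to one, all near models satisfy
$$\mathcal D(A)\ge cn\min(t_A,t_A^2)-Cd_-\{\ell+\log(s+1)\}+\Big(1-\eta-\frac{1+3\eta}{1+\omega/2}\Big)\tau(\rho)\ell d_+.$$
This is positive when $K$ is large.

For the remaining models $n<d/\delta_1$. For large $K$, (2.10) and Condition 1 give
$$\mathcal D(A)\ge c_0K\lambda_nd_--\frac{C_0d}{\delta_1}+c_1\ell d_+-C_1\ell d_-\ge d\Big(c_1\ell-\frac{C_0}{\delta_1}\Big)>0.$$

*(b)* Consider $A=S\cup\{j\}$ for $j\notin S$. These models share $V$ and $\psi$, and each has a single column $Z=z_j$. Put
$$\xi_j=z_j'\psi/\|\psi\|,\qquad a_N=\{2(1-\omega/2)\log N\}^{1/2}.$$
We claim that $\max_j\xi_j\ge a_N$ with probability tending to one. Condition on $(V,\varepsilon)$ with $\|\psi\|^2\ge nq/2$.

If $\Sigma$ is diagonal, the $\xi_j$ are i.i.d. weighted sums with weights $O(n^{-1/2})$. Thus $a_N^{-2}\log Ee^{\vartheta a_N\xi_j}\to\vartheta^2/2$ for each real $\vartheta$, uniformly over such weights. The Gärtner–Ellis theorem gives $\Pr(\xi_j>a_N)=N^{-1+\omega/2+o(1)}$, and the claim follows.

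If the entries are normal, $(\xi_j)\sim N(0,\Gamma)$. Each row of $\Gamma$ has at most $\|\Gamma\|^2/\nu^2$ entries of modulus above $\nu$. We can therefore choose $N^{1-o(1)}$ indices with pairwise correlations at most $\nu$. Slepian's comparison with an equicorrelated vector shows that their maximum is at least $\{1-o_p(1)\}\sqrt{2(1-\nu)\log N}$. Taking $\nu<\omega/2$ proves the claim.

Apply Proposition 1 to every $j$ with $x=(2+2\kappa^{-2})\log N$. The total failure probability is at most $1/N$. For an index with $\xi_j\ge a_N$, evaluate (2.6) at $h=-a_N\|\psi\|/(n\kappa)$. This gives
$$L(S)-L(S\cup\{j\})\ge\frac{a_N^2\|\psi\|^2}{2n\kappa}-\eta x\ge\{(1-\omega/2)\tau(\rho)-C\eta\}\log N.$$
By (2.11), $\Lambda_A\le\{1-\omega+o_p(1)\}\tau(\rho)\log N$. For small $\eta$ we obtain $\mathcal D(A)<0$.

*(c)* For $A\subsetneq S$ we have $L(A)-L(S)=H(h_A)-\min H$, where $h_A=O_2'\Sigma^{1/2}\beta_\circ$ has norm $t_A$. Put $v=d\sqrt{\lambda_n}$ and $x=nt_A^2+v$. Take $\delta<1$ valid in both Proposition 1 and Lemma 4 for $\eta=1/10$. The following bounds hold with probability tending to one.

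If $x\le\delta n$, then $d=o(n)$ and $t_A<1$. Those two results give $H(h_A)\le Cx$ and $-\min H\le Cv$.

If $x>\delta n$, then $t_A^2>\delta/2$ or $v>\delta n/2$. In this case Lemma 2 gives
$$L(A)-L(S)\le\|Zh_A\|_1+C_0n\le2nt_A+C_0n.$$

In all cases,
$$L(A)-L(S)\le C\{n\min(t_A,t_A^2)+v\}\le Cd\big(K_0\lambda_n+\sqrt{\lambda_n}\big).$$
For small $K_0$ this is eventually below $dc_1\ell\le d\Lambda_A$, so $\mathcal D(A)<0$. □

### 2.4. Choice of τ

The effective scale of the full model can be estimated from three LAD fits, without estimating a density. Let $\Phi_F(Y)$ be the minimal sum of absolute residuals when $Y$ is regressed on $X$, and let $\psi_F$ be the dual solution at $y$. Generate $z\sim N(0,I_n)$ independently of the data, and put
$$\hat\tau_F=\frac{\|\psi_F\|^2/n}{\Phi_F(y+z/\sqrt n)+\Phi_F(y-z/\sqrt n)-2\Phi_F(y)}. \tag{2.13}$$
Ye (1998) used perturbations of the response in a similar way to estimate degrees of freedom.

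**Proposition 2.** *Under (A1), (A2) and $k/n\to\gamma<1$, $\hat\tau_F\to\tau(\gamma)$ in probability.*

**Proof:** Replacing $y$ by $\varepsilon$ does not change (2.13). Apply Proposition 1 with $V=W$, $Z=z$ and $r=\gamma$, taking $x$ a large constant and then $\eta$ small. The linear terms cancel, so the denominator tends to $\kappa(\gamma)$. The numerator tends to $q(\gamma)$. □

## 3. Performance of $CR_p$

Parts (a) and (b) of Theorem 1 hold for any convex increasing penalty, with $\lambda_n=C_n(s+2)-C_n(s+1)$. Indeed, convexity gives $C_n(p)-C_n(s+1)\ge\lambda_n(p-s-1)$ for every $p$, which suffices for (a). Part (b) uses only $p=s+2$.

In the rest of this section, assume $0<\rho<\gamma<1$, $\Sigma=I$, and $|\beta_j|=b_n$ for all $j\in S$. Then $\log N\sim\log n$ and
$$\min_A\Delta(A)=\Delta(\varnothing)=\min\big(nb_n^2,\ nb_n/\sqrt s\big). \tag{3.1}$$
Table 1 applies Theorem 1 to the seven penalties of Shende and Kashid (2019).

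*Table 1: Limit of $\Pr(\hat S=S)$ for fixed $b_n=b>0$*

| Penalty $C_n(p)$ | Limit 1 | Limit 0 |
|---|---|---|
| $2p$, $3p$ | never | always |
| $2p\log p$ | $\lambda_*<2$ | $\lambda_*>2$ |
| $p\log n$, $p(\log n+1)$ | $\lambda_*<1$ | $\lambda_*>1$ |
| $p\sqrt n$, $p(\sqrt n+2)$ | $b$ large enough | $b$ small enough |

For standard normal errors, (2.2) has a closed-form solution. Let $\Pr(|G|\le a)=r$ and $v=E\min(G^2,a^2)$. Then
$$\alpha^2=\frac v{r-v},\qquad \tau(r)=\frac{\alpha^2}{a\sqrt{1+\alpha^2}}.$$
This gives $\tau(0.5)\approx1.40$ and $\tau(0.9)\approx2.03$, against $\tau(0)\approx1.25$. With $\rho=1/2$ and the classical scale $\hat\tau=\tau(0)$, we have $\lambda_*>1$ for every $\gamma\in(1/2,1)$. The penalty $p\log n$ then fails however strong the signal is.

**Corollary 1.** *In the setting of (3.1) there are $0<c<C$ with the following properties. If $b_n\ge C\log n/\sqrt n$, the penalty $\lambda_n=2\lambda_*\log n$ is consistent. If $b_n\le c\log n/\sqrt n$, then $\Pr(\hat S=S)\to0$ for every nonrandom penalty $\lambda_np$ with $\lambda_n\ge0$.*

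**Proof:** The first claim follows from (3.1) and Theorem 1(a). For the second, use part (b) along the indices with $\lambda_n\le\frac12\lambda_*\log N$, and part (c) along the others. □

## 4. Algorithm for model selection

The kick-off method of Shende and Kashid (2019) retains predictor $j$ when $CR_p(F\setminus\{j\})>CR_p(F)$. Equivalently,
$$L(F\setminus\{j\})-L(F)>\frac n{n-1}\cdot\frac{\hat\tau\lambda_n}2. \tag{4.1}$$
Put $t_j=|\beta_j|/\{(\Sigma^{-1})_{jj}\}^{1/2}$ and $\varsigma_n=\sqrt{q(\gamma)/n}\big/\kappa(\gamma)$.

**Corollary 2.** *Assume (A1), (A2) and $k/n\to\gamma<1$. Use $\hat\tau=\hat\tau_F$ and fix $\omega>0$. Suppose that $\lambda_n\to\infty$, $\lambda_n=o(n)$, $\lambda_n\ge2(1+\omega)\log\max(N,1)$, and*
$$t_j\ge(1+\omega)\varsigma_n\big(\sqrt{\lambda_n}+\sqrt{2\log s}\big)\quad\text{for all }j\in S.$$
*Then the kick-off method selects $S$ with probability tending to one.*

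**Proof:** Take $r=\gamma$. For each $j$, form $V$ from an orthonormal basis of $\mathcal V_{F\setminus\{j\}}$ and $Z$ from the remaining direction. With a suitable sign for $Z$, the left side of (4.1) is $H(t_j)-\min H$. By Proposition 2, the right side is $\{1+o_p(1)\}\tau(\gamma)\lambda_n/2$.

For $j\notin S$, use Lemma 4 with $t=0$ and $v=\lambda_n/(2+\omega)$. Since $Ne^{-v}\to0$, all these statistics are at most $(1+3\eta)\tau(\gamma)v$ with probability tending to one. For small $\eta$, they are below the threshold.

For $j\in S$, put $v=\log s+\sqrt{\lambda_n}$, so that $se^{-v}\to0$. Let
$$a=\sqrt{\lambda_n}+\sqrt{2\log s},\qquad h_0=(1+\omega)\varsigma_na\le t_j,\qquad h_1=-\frac{Z'\psi}{n\kappa}.$$
For small $\eta$ and large $n$, Lemma 4 gives $|h_1|\le\varsigma_n(\sqrt{2\log s}+\omega a/2)<h_0$. Apply Proposition 1 with $x=Ca^2\ge\max(nh_0^2,v)$. For small $\eta$, simultaneously over $j\in S$ with probability tending to one,
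$$H(h_0)-H(h_1)\ge\frac{\tau(\gamma)}2\Big(\sqrt{\lambda_n}+\frac{\omega a}2\Big)^2-2\eta x\ge(1+\omega)\frac{\tau(\gamma)\lambda_n}2.$$
Convexity gives $H(t_j)\ge H(h_0)$, so every relevant predictor is retained. □

The choice $\lambda_n=2(1+\omega)\log n$ involves no unknown quantity. In the setting of Corollary 1, it succeeds when $b_n$ is a large multiple of $\sqrt{\log n/n}$. At that signal strength, the all-subsets search fails for every nonrandom linear penalty.

## 5. Discussion

Under (A1)–(A3), the consistency of $CR_p$ extends to true models of size proportional to $n$. The threshold (1.2) is the same for every predictor law allowed, and it involves $\tau(\rho)$ in place of $1/\{2f(0)\}$. The upper restriction on the penalty has a different cause. Omitting many predictors raises the absolute loss only linearly in the norm of their coefficients, while the saving in penalty is linear in their number. The kick-off method never makes this comparison, which explains its advantage.

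The constants $K$ and $K_0$ in Theorem 1 are not matched, and the boundary case $\lambda_n\sim\lambda_*\log N$ is not decided. The random design and the smoothness of $f$ are assumptions that the fixed-dimensional theorem does not make, and the case $k\ge n$ is not covered. The order-statistic estimators of $\tau$ and the sequential and stepwise algorithms remain to be analysed in this regime.
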